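# How large must the integers in the symmetric quadratic knapsack problem be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetric quadratic knapsack problem (SQKP) has an approximation scheme whose number of operations does not depend on the size of the input integers. For the linear knapsack problem, integers with polynomially many digits can reproduce the set of optimal solutions of any instance. We show that this fails for problem (SQKP). There are instances with at most $n$ items such that every integer instance with the same set of optimal solutions contains an integer with $2^{2^{\Omega(n)}}$ digits. The number of digits needed has a computable upper bound if and only if Hilbert's tenth problem over the rationals is decidable. Deciding whether a given list is exactly the set of optimal solutions of an instance with real data is hard for the existential theory of the reals. The hard instances come from minimizing total weighted completion time on two identical machines, whose optimal schedules can encode any planar configuration of points and lines.

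*Keywords:* Quadratic knapsack; Machine scheduling; Weight reduction; Inverse optimization; Universality

## 1. Introduction

The symmetric quadratic knapsack problem of Kellerer and Strusevich (2010), or problem (SQKP), is

$$\min\ Z(x)=\sum_{1\le i<j\le n}\alpha_i\beta_j\big[x_ix_j+(1-x_i)(1-x_j)\big]+\sum_{j=1}^n\big[\mu_jx_j+\nu_j(1-x_j)\big]+\Gamma, \tag{1}$$

$$\text{s.t.}\quad \sum_{j=1}^n\alpha_jx_j\le A,\qquad x\in\{0,1\}^n. \tag{2}$$

All data are non-negative, and they are integers unless stated otherwise. Up to an affine function, $Z(x)/2$ equals $\sum_{i<j}\alpha_i\beta_jx_ix_j$, which links the problem to half-product minimization (Kellerer and Strusevich, 2012).

The main applications are in scheduling. In problem (GCSWCP) of Xu (2012), jobs with processing times $p_j>0$ and weights $w_j>0$ are scheduled on two machines to minimize total weighted completion time. Machine 1 is available during $[s_1,t_1]$, and machine 2 from time $s_2$. A *schedule* is a pair of job sequences, one for each machine. In every optimal schedule both sequences follow the WSPT order, that is, $w_j/p_j$ is non-increasing. If the jobs are numbered in this order, the optimal assignments to machines are the optimal solutions of problem (SQKP) with $\alpha=p$, $\beta=w$, $\mu=s_1w$, $\nu=s_2w$ and $A=t_1-s_1$. The case $s_1=s_2=0$, $t_1\ge\sum_jp_j$ is the classical problem $P2||\sum w_jC_j$.

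Xu (2012) gave a fully polynomial time approximation scheme for problem (SQKP) that runs in strongly polynomial time. For linear problems, strong polynomiality often has a simple explanation: large integers can be replaced by small ones without changing the optimal solutions. We ask whether this is true of problem (SQKP). Call two instances *equivalent* if their optimal solutions form the same subset of $\{0,1\}^n$. Their feasible sets and objective values may differ. Let $W(n)$ be the least number such that every instance with at most $n$ items has an equivalent instance whose integers have at most $W(n)$ binary digits. It is finite, since there are finitely many possible sets of optimal solutions.

For related problems the corresponding number is polynomial. Frank and Tardos (1987) proved this for linear objectives and constraints with small integer variables, and Etscheid et al. (2017) derived kernels for knapsack problems from their theorem. Bentert et al. (2023) extended the method to a class of non-additive objectives that they call linearizable. Knop and Koutecký (2020) applied it to the quadratic objective of an integer programming model for scheduling. The method also handles the general quadratic knapsack problem, because its objective is linear in its $O(n^2)$ coefficients. However, it does not preserve the product form $\alpha_i\beta_j$. We know of no earlier superpolynomial lower bound on $W(n)$.

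In this paper we prove that $W(n)\ge 2^{2^{\Omega(n)}}$, and that $W$ has a computable upper bound exactly when Hilbert's tenth problem over $\mathbb Q$ is decidable. The lower bound uses instances of $P2||\sum w_jC_j$ with $O(n)$ optimal schedules. It also applies to every instance of problem (GCSWCP) with the same optimal schedules. We further show that recognizing sets of optimal solutions of instances with real data is hard for the existential theory of the reals, $\exists\mathbb R$. These results exploit ties. For instances without ties, we show that preserving feasibility and the ranking of all solutions takes $2^{\Theta(n)}$ digits in the worst case.

The closest earlier results are in discrete geometry. For point configurations, Mnëv (1988) proved universality, Goodman et al. (1989) showed that exponentially many digits can be necessary, and Sturmfels (1987) related rational realizability to Hilbert's tenth problem. Our main step is to encode configurations in optimal schedules, in such a way that every equivalent instance reveals a configuration of the same type.

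Section 2 gives the encoding and Section 3 the decoding. Section 4 derives the bounds on $W(n)$. Section 5 treats the recognition problem and instances without ties, and Section 6 concludes.

## 2. Instances from sign patterns

A *sign pattern* $S$ consists of points $i=1,\dots,m$, lines $k=1,\dots,r$, a non-empty set $E$ of pairs $(k,i)$, and a sign $s(e)\in\{-1,0,1\}$ for each $e\in E$. We require every line to occur in at least one pair of sign zero. Put $|S|=m+r+|E|$.

A *realization* of $S$ consists of points $P_i\in\mathbb R^2$ and affine functions $\ell_k:\mathbb R^2\to\mathbb R$ with

$$\operatorname{sign}\ell_k(P_i)=s(k,i)\quad\text{for }(k,i)\in E.$$

It is *proper* if the points are distinct and no $\ell_k$ is constant. It is *over* a subfield $\mathbb F$ of $\mathbb R$ if all coordinates and coefficients lie in $\mathbb F$.

We first encode $S$ in an auxiliary problem whose data may have either sign. It has $N=|E|+2r+m$ *core items*, listed in four consecutive classes:

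1. a selector item $e$ for each $e\in E$;
2. a line item $k$ for each line;
3. a point item $i$ for each point;
4. a mirror item $\bar k$ for each line.

Labels from different classes are regarded as distinct. For $e=(k,i)$, let $y^{e,-}$ and $y^{e,+}$ be the incidence vectors of $\{e,k,i\}$ and $\{e,i,\bar k\}$, respectively. Define

$$Y=\{y^{e,-}:s(e)\le0\}\cup\{y^{e,+}:s(e)\ge0\}.$$

**Lemma 1.** *If $S$ has a proper realization over $\mathbb F$, then there are $a,b,c\in\mathbb F^N$ and $T\in\mathbb F$, with every $a_u\ne0$, such that $Y$ is the set of optimal solutions of*

$$\min\ g(y)=\sum_{u<v}a_ub_vy_uy_v+c\cdot y\quad\text{s.t.}\quad a\cdot y=T,\ \ y\in\{0,1\}^N. \tag{3}$$

**Proof.** Choose affine coordinates $(\xi,\eta)$ over $\mathbb F$ whose second axis is parallel neither to a line $\ell_k=0$ nor to a segment between two of the points. After scaling and translating, we can write $P_i=(a_i,b_i)$ with distinct $a_i\in(1,2)$, and

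$$\ell_k(\xi,\eta)=a_k\eta-b_k\xi+\gamma_k,\qquad a_k\ne0.$$

Multiply each $\ell_k$ by a positive number so that $|a_k|=2m\cdot4^k$. This defines $a$ and $b$ on the point and line items. For mirror items, and for selectors $e=(k,i)$, put

$$a_{\bar k}=a_k,\qquad a_e=T-a_k-a_i,\qquad b_{\bar k}=b_e=0.$$

Then $a\cdot y$ is $T$ times the number of chosen selectors, plus a quantity independent of $T$. For a large integer $T$, every $a_e$ is non-zero and every feasible $y$ has exactly one selector, say $e=(k,i)$. The constraint becomes

$$\sum_{\text{lines }h}a_hn_h+\Big(\sum_{\text{points }j}a_jy_j-a_i\Big)=0,$$

where $n_k=y_k+y_{\bar k}-1$ and $n_h=y_h+y_{\bar h}$ for $h\neq k$. The bracket has absolute value below $2m$, and $|n_h|\le2$. Moreover, $|a_h|>2m+2\sum_{l<h}|a_l|$, where the sum is over lines. Hence every $n_h$ is zero. Since the $a_j$ of the points are distinct and lie in $(1,2)$, only point $i$ is chosen. Thus the feasible solutions are exactly the vectors $y^{e,\pm}$.

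Put $c_i=c_{\bar k}=0$ and $c_k=\gamma_k-(T-a_k)b_k$. Then

$$g(y^{e,-})-g(y^{e,+})=a_eb_k+a_kb_i+c_k=\ell_k(P_i).$$

Finally, choose each $c_e$ so that $\min\{g(y^{e,-}),g(y^{e,+})\}=0$. The set of optimal solutions is now $Y$. □

We next remove the constraint, the linear terms and the negative data. Insert an *anchor item* before the first core item and after every core item. Replace each of the resulting $2N+1$ items $u$ by three consecutive jobs $u1,u2,u3$, and append three *probe jobs*. This gives $n=6N+6$ jobs.

For $y\in\{0,1\}^N$ and $t\in\{0,1\}^3$, let $x(y,t)\in\{0,1\}^n$ equal $(y_u,1-y_u,y_u)$ on the jobs of core item $u$, $(1,0,1)$ on the jobs of each anchor, and $t$ on the probes. Define

$$F=\{x(y,t),\ \mathbf 1-x(y,t)\ :\ y\in Y,\ t\ne(0,0,0),(1,1,1)\}.$$

Let $\Sigma$ be the set of schedules whose assignment lies in $F$ and in which each machine follows the order of the job list, except that probes may be permuted among themselves. Both $F$ and $\Sigma$ depend only on $S$.

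**Lemma 2.** *If $S$ has a proper realization over $\mathbb F$, then there is an instance of $P2||\sum w_jC_j$ with positive data in $\mathbb F$, whose job list is in WSPT order, whose set of optimal assignments is $F$, and whose set of optimal schedules is $\Sigma$.*

**Proof.** For a vector $\sigma$ with entries $\pm1$, write $H_{a,b}(\sigma)=\sum_{u<v}a_ub_v\sigma_u\sigma_v$. By (1), an assignment $x$ of jobs in WSPT order is optimal exactly when $2x-\mathbf 1$ minimizes $H_{p,w}$.

Substituting $\sigma=2y-\mathbf 1$ in (3) gives the problem of minimizing $H_{a,b}(\sigma)+d\cdot\sigma$ subject to $a\cdot\sigma=T'$, for some $d\in\mathbb F^N$ and $T'\in\mathbb F$. We transform it in three steps.

*Step 1: anchors.* Take an integer $D>|T'|+\sum_u|a_u|$. Give the first anchor the data $(-ND-T',0)$, and give the anchor after core item $u$ the data $(D,\theta_u)$, with $\theta_u$ chosen below. Let $\tilde a,\tilde b$ be the extended data vectors, and let $\tau_0,\dots,\tau_N$ be the signs of the anchors. The equation $\tilde a\cdot\tilde\sigma=0$ for the extended sign vector $\tilde\sigma$ reads

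$$D(\tau_1+\dots+\tau_N-N\tau_0)+(a\cdot\sigma-T'\tau_0)=0.$$

It holds exactly when all anchors have the same sign and $a\cdot\sigma=T'\tau_0$. If that sign is positive, then

$$H_{\tilde a,\tilde b}(\tilde\sigma)=H_{a,b}(\sigma)+\sum_{u=1}^N\sigma_u\Big[b_u\big((u-1-N)D-T'\big)+a_u\sum_{v\ge u}\theta_v\Big]+\text{const}.$$

Since $a_u\ne0$, we can choose $\theta_N,\dots,\theta_1$ in turn so that the $u$th bracket equals $d_u$. The function $H_{\tilde a,\tilde b}$ is even. Its minimizers subject to $\tilde a\cdot\tilde\sigma=0$ are therefore the vectors $2y-\mathbf 1$ for $y\in Y$, extended by positive anchors, together with their negatives.

*Step 2: three jobs per item.* Number the items $u=1,\dots,2N+1$. For a large integer $\Lambda$, put

$$(p_{u1},p_{u2},p_{u3})=\Lambda4^u\,(1,\ 3,\ 2)+(\tilde a_u,0,0),$$

$$(w_{u1},w_{u2},w_{u3})=\Lambda4^u\,\big(3-4u,\ 3(1-4u),\ -8u\big)+(\tilde b_u,0,0).$$

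The weights will be made positive in Step 3. We have

$$p_{u1}-p_{u2}+p_{u3}=\tilde a_u,\qquad w_{u1}-w_{u2}+w_{u3}=\tilde b_u. \tag{4}$$

As $\Lambda$ grows, the three ratios $w/p$ of item $u$ tend to $3-4u$, $1-4u$ and $-4u$. So for large $\Lambda$ the processing times are positive and the ratios strictly decrease along the job list.

Let $\varepsilon$ be a sign vector on these jobs with $p\cdot\varepsilon=0$. If $\Lambda>\sum_u|\tilde a_u|$, then

$$\sum_u4^u(\varepsilon_{u1}+3\varepsilon_{u2}+2\varepsilon_{u3})=0.$$

Each bracket lies in $\{0,\pm2,\pm4,\pm6\}$, and the first non-zero one would have to be divisible by 8. Hence all brackets vanish, which means that $\varepsilon$ has the form $(\tilde\sigma_u,-\tilde\sigma_u,\tilde\sigma_u)$ on each item. For vectors of this form, (4) gives

$$p\cdot\varepsilon=\tilde a\cdot\tilde\sigma,\qquad H_{p,w}(\varepsilon)=H_{\tilde a,\tilde b}(\tilde\sigma)+\text{const}.$$

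Thus the minimizers of $H_{p,w}$ subject to $p\cdot\varepsilon=0$ correspond exactly to those of Step 1.

*Step 3: probes.* Choose a rational $\delta>0$ such that $4\delta$ is smaller than every non-zero value of $|p\cdot\varepsilon|$ in Step 2. Give the probes processing time $\delta$ and a common integer ratio below all earlier ratios. From now on, $p,w,\varepsilon$ include the probes.

The minimum of $|p\cdot\varepsilon|$ is $\delta$. It is attained exactly when the signed processing times of the other jobs sum to zero and the probes do not all have the same sign. On these vectors, the terms of $H_{p,w}$ between probes and other jobs sum to zero, and the terms between probes have a constant sum.

Finally, replace $w$ by $w+Kp$ for a large integer $K$. This makes the weights positive and preserves the order of the ratios. Also,

$$H_{p,w+Kp}(\varepsilon)=H_{p,w}(\varepsilon)+\frac K2\Big((p\cdot\varepsilon)^2-\sum_jp_j^2\Big).$$

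For large $K$, the minimizers are the vectors that minimize $H_{p,w}$ subject to $|p\cdot\varepsilon|=\delta$. The corresponding assignments form $F$. Only the probes have equal ratios, so the optimal schedules form $\Sigma$. □

## 3. Realizations from equivalent instances

An instance with optimal set $F$ need not resemble the one just constructed. It may have linear terms, zero coefficients and an active constraint, and its items need not be in WSPT order. We show that it still contains a realization of $S$.

Call a numbering of the $n$ jobs *admissible* if selector jobs precede line jobs, line jobs precede point jobs, point jobs precede mirror jobs, and mirror jobs precede probes. Anchor jobs may be anywhere. The numbering of Section 2 is admissible. For a core item $u$, put

$$\hat a_u=\alpha_{u1}-\alpha_{u2}+\alpha_{u3},\qquad \hat b_u=\beta_{u1}-\beta_{u2}+\beta_{u3}. \tag{5}$$

**Lemma 3.** *Consider an instance of problem (SQKP) with real data on the $n$ jobs, in an admissible numbering. If its set of optimal solutions is $F$, then the points $(\hat a_i,\hat b_i)$, $1\le i\le m$, are the points of a realization of $S$.*

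**Proof.** Let $z_1,z_2,z_3$ be the probes in their order in the instance, and write $G(y,t)=Z(x(y,t))/2$ as a multilinear polynomial. It has degree at most two. By (1), the coefficient of $y_uy_v$ is $\hat a_u\hat b_v$ whenever $u$ is in an earlier class than $v$. The coefficient of $y_ut_2$ is $\hat a_u\beta_{z_2}$, and that of $t_1t_2$ is $\alpha_{z_1}\beta_{z_2}$.

Fix $y\in Y$. The choices $t=100$, $010$ and $110$ are optimal. The choice $t=000$ is feasible, since $\alpha\ge0$, but it is not optimal. Hence

$$\alpha_{z_1}\beta_{z_2}=G(y,110)-G(y,100)-G(y,010)+G(y,000)>0.$$

Moreover, for every $y\in Y$,

$$0=G(y,110)-G(y,100)=\beta_{z_2}\,\hat a\cdot y+\text{const}.$$

Since $\beta_{z_2}>0$, the product $\hat a\cdot y$ has a single value $\hat T$ on $Y$.

Every line $k$ occurs in a pair $e$ of sign zero, for which both $y^{e,-}$ and $y^{e,+}$ lie in $Y$. This gives $\hat a_k=\hat a_{\bar k}$. For an arbitrary $e=(k,i)$, at least one of $y^{e,\pm}$ lies in $Y$. Therefore both satisfy $\hat a\cdot y=\hat T$, and

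$$\hat a_e=\hat T-\hat a_k-\hat a_i. \tag{6}$$

Now fix $t=100$. The left side of (2) at $x(y,t)$ is $\hat a\cdot y$ plus a constant, so both vectors $x(y^{e,\pm},t)$ are feasible. By the definition of $Y$, the sign of $G(y^{e,-},t)-G(y^{e,+},t)$ is then $s(e)$.

Let $\hat c_u$ be the linear coefficient of $y_u$ in $G(\cdot,t)$. Each of $y^{e,\pm}$ contains at most one item of each class. Using (6), we obtain

$$\begin{aligned}G(y^{e,-},t)-G(y^{e,+},t)&=\hat a_e\hat b_k+\hat a_k\hat b_i-(\hat a_e+\hat a_i)\hat b_{\bar k}+\hat c_k-\hat c_{\bar k}\\&=\hat a_k\hat b_i-\hat b_k\hat a_i+\hat\gamma_k,\end{aligned}$$

where $\hat\gamma_k=(\hat T-\hat a_k)(\hat b_k-\hat b_{\bar k})+\hat c_k-\hat c_{\bar k}$ does not depend on $i$. The functions $\hat a_k\eta-\hat b_k\xi+\hat\gamma_k$ complete the realization. □

In the scheduling problem, no numbering has to be prescribed.

**Lemma 4.** *If an instance of problem (GCSWCP) with real data has $\Sigma$ as its set of optimal schedules, then it has an admissible WSPT numbering.*

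**Proof.** For each line $k$, two assignments in $F$ differ exactly on the six jobs of items $k$ and $\bar k$. Hence each of these jobs shares a machine with any given job outside the six in some schedule of $\Sigma$.

Of any two consecutive classes in the definition of admissibility, one consists of line jobs or mirror jobs. So any two jobs from consecutive classes share a machine in some optimal schedule, where the job of the earlier class comes first. Its ratio $w/p$ is therefore at least that of the other job. Sorting by ratio, with ties broken by class, gives the numbering. □

Combining Lemmas 2–4, we obtain the following theorem.

**Theorem 1.** *Given a sign pattern $S$, one can list in polynomial time a set $F$ of assignments and a set $\Sigma$ of schedules of $n$ jobs, with $n=\Theta(|S|)$ and $|F|,|\Sigma|=O(n)$, such that the following hold.*

*(a) If $S$ has a proper realization over $\mathbb F$, then $F$ and $\Sigma$ are the sets of optimal assignments and optimal schedules of an instance of $P2||\sum w_jC_j$ with data in $\mathbb F$, numbered in WSPT order.*

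*(b) If $F$ is the set of optimal solutions of a real instance of problem (SQKP), or $\Sigma$ is the set of optimal schedules of a real instance of problem (GCSWCP), then (5) gives the points of a realization of $S$. In the second case, $\alpha=p$ and $\beta=w$.*

## 4. Bounds on $W(n)$

A *basic system* has unknowns $\zeta_0,\zeta_1,\dots$, the equations $\zeta_0=0$ and $\zeta_1=1$, and further equations of the forms $\zeta_h=\zeta_i+\zeta_j$ and $\zeta_h=\zeta_i\zeta_j$. Its *size* is the number of unknowns and equations. Any system of polynomial equations with integer coefficients can be put in this form by naming intermediate results.

The next lemma is the classical construction of von Staudt. We include a proof because we need a pattern of linear size.

**Lemma 5.** *Suppose that a basic system of size $L$ has a solution in $\mathbb F$. Then there is a sign pattern $S$ with $|S|=O(L)$ and a proper realization over $\mathbb F$, such that every realization of $S$ yields a solution of the system. Each entry of that solution has the form $\Delta_1\Delta_2/(\Delta_3\Delta_4)$, where each $\Delta_j$ is a difference of two point coordinates.*

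**Proof.** Fix a solution $\zeta$ in $\mathbb F$, and work in the projective plane with coordinates $[\xi:\eta:\omega]$. Take the point $X=[1:0:0]$ and, for each value $z$ occurring in $\zeta$, the points

$$A_z=[z:0:1],\quad B_z=[0:z:1],\quad C_z=[z:-1:0],\quad D_z=[z:1:1].$$

Coinciding points are taken once. The four families lie on the *base lines* $\eta=0$, $\xi=0$, $\omega=0$ and $\eta=\omega$, which we label $A,B,C,D$. Computing determinants shows that, for all real $a,b,c,d$,

$$A_a,B_b,C_c\text{ are collinear}\iff a=bc,\qquad A_a,D_d,C_c\text{ are collinear}\iff a=d+c. \tag{7}$$

Add a line through each of the following triples:

- $(A_z,B_1,C_z)$, $(A_z,B_z,C_1)$ and $(A_z,D_z,C_0)$, for each value $z$;
- $(A_{\zeta_h},B_{\zeta_i},C_{\zeta_j})$, for each product equation;
- $(A_{\zeta_h},D_{\zeta_i},C_{\zeta_j})$, for each sum equation.

Pass to an affine chart over $\mathbb F$ that contains all the points, and represent each line by a non-constant affine function. Let $S$ record the sign of each base line at every point, and the sign of each other line at its triple and at one point off it. Such a point exists because $X,A_0,C_0$ are not collinear.

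Consider any realization of $S$, marked by hats. Exactly one of $\hat\ell_B,\hat\ell_A,\hat\ell_C$ is non-zero at each of $\hat X,\hat C_0,\hat A_0$, in this order. So these three functions form a basis of the affine functions. Since $\hat\ell_D$ vanishes at $\hat X$ but not at $\hat C_0$ or $\hat A_0$, it is a combination of $\hat\ell_A$ and $\hat\ell_C$ with non-zero coefficients. From here on only zeros matter, so we may rescale the functions to obtain

$$\hat\ell_D=\hat\ell_A-\hat\ell_C,\qquad \hat\ell_B(\hat A_1)=\hat\ell_C(\hat A_1).$$

Use $[\hat\ell_B:\hat\ell_A:\hat\ell_C]$ as homogeneous coordinates. The recorded signs of the base lines show that

$$\hat A_z=A_{a(z)},\quad \hat B_z=B_{b(z)},\quad \hat C_z=C_{c(z)},\quad \hat D_z=D_{d(z)}$$

for some real numbers with $a(0)=c(0)=0$ and $a(1)=b(1)=1$. Every listed triple is still collinear, because a non-zero affine function vanishes on it. By (7), the triples of the first kind give successively $c(z)=a(z)$, $b(z)=a(z)$ and $d(z)=a(z)$. The remaining triples show that the numbers $a(\zeta_j)$ solve the system.

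Finally, let $\varphi$ be a Cartesian coordinate that is injective on the line $\hat\ell_A=0$. On this line, $\hat\ell_B$ and $\hat\ell_C$ are non-zero multiples of $\varphi-\varphi(\hat A_0)$ and $\varphi-\varphi(\hat X)$. Since $a(1)=1$,

$$a(z)=\frac{\big(\varphi(\hat A_z)-\varphi(\hat A_0)\big)\big(\varphi(\hat A_1)-\varphi(\hat X)\big)}{\big(\varphi(\hat A_z)-\varphi(\hat X)\big)\big(\varphi(\hat A_1)-\varphi(\hat A_0)\big)}.\qquad\square$$

For example, Lemma 5 and Theorem 1, applied to $\zeta^2=2$, give a real instance of $P2||\sum w_jC_j$ whose set of optimal schedules is not that of any rational instance.

For rational systems they give the following. The *height* of a fraction in lowest terms is the larger of the absolute values of its numerator and denominator.

**Lemma 6.** *There is an integer constant $C$ with the following property. For every basic system of size $L$ with a rational solution, there is an integer instance $I$ of $P2||\sum w_jC_j$ with at most $CL$ jobs and $O(L)$ optimal schedules such that, if*

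- *an integer instance of problem (SQKP) equivalent to $I$, or*
- *an integer instance of problem (GCSWCP) with the same optimal schedules as $I$*

*has all data at most $M$, then the system has a rational solution whose entries have height at most $9M^2$.*

**Proof.** Apply Lemma 5 and Theorem 1(a) with $\mathbb F=\mathbb Q$, and clear denominators to obtain $I$. By Theorem 1(b), the second instance gives a realization with integer coordinates in $[-M,2M]$. Their differences have absolute value at most $3M$, so Lemma 5 gives the claim. □

It remains to find a small system whose rational solutions are all very large. We use an idea of Robinson (1949), who controlled denominators by ternary quadratic forms, together with an elliptic curve of rank one. Such curves are a familiar tool in Diophantine definability; see Poonen (2003).

Let $\mathcal E$ be the curve $\eta^2+\eta=\xi^3-\xi$, and let $v_2$ be the 2-adic valuation. We need three standard facts.

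1. The group $\mathcal E(\mathbb Q)$ is infinite cyclic (Cremona, 1997, curve 37A).
2. For $h\ge2$, the points of $\mathcal E(\mathbb Q_2)$ with $v_2(\xi)\le-2h$, together with the identity, form a subgroup $\mathcal E_h$ of finite index. The formal logarithm is an isomorphism $\mathcal E_2\to4\mathbb Z_2$ that maps $\mathcal E_h$ onto $2^h\mathbb Z_2$ (Silverman, 2009, IV.6.4, VII.2.2 and VII.6.3).
3. For a rational point $Q$ of infinite order, the logarithm of the height of $\xi(jQ)$ is $\kappa j^2+O(1)$ for some $\kappa>0$ (Silverman, 2009, VIII.9.3).

**Lemma 7.** *For every large $q$ there is a basic system of size $O(q)$ that has a rational solution, and in which every rational solution has an entry whose height has $\Omega(2^{2^q})$ digits.*

**Proof.** Put $h=2^{q-1}$. The number $4^h$ is obtained from 2 by $q$ squarings, so the equations

$$\eta^2+\eta=\xi^3-\xi,\qquad 4^h\xi t=1,\qquad 7t^2+2=u_1^2+u_2^2+u_3^2 \tag{8}$$

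can be written as a basic system of size $O(q)$.

Write $t=f/g$ in lowest terms. By Legendre's three-square theorem, the last equation has a rational solution exactly when $7f^2+2g^2$ is not of the form $4^a(8b+7)$. Here we use that this form is preserved under multiplication by non-zero integer squares. Modulo 8, the number $7f^2+2g^2$ is 7 if $g$ is even, and 1, 2 or 6 if $g$ is odd. So the last equation is solvable exactly when $v_2(t)\ge0$. Consequently, a rational point $(\xi,\eta)$ of $\mathcal E$ extends to a rational solution of (8) exactly when it lies in $\mathcal E_h$.

By Facts 1 and 2, the group $\mathcal E(\mathbb Q)\cap\mathcal E_2$ is infinite cyclic. Let $Q$ be a generator, and let $h_0$ be the valuation of its formal logarithm. For $h\ge h_0$, the point $jQ$ lies in $\mathcal E_h$ exactly when $2^{h-h_0}$ divides $j$. Thus (8) has rational solutions, and each has $(\xi,\eta)=jQ$ with $|j|\ge2^{h-h_0}$. By Fact 3, the height of $\xi$ has $\Omega(4^h)=\Omega(2^{2^q})$ digits. □

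**Theorem 2.** *There is a constant $c>0$ such that $W(n)\ge2^{2^{cn}}$ for all large $n$. The bound is attained by an integer instance of $P2||\sum w_jC_j$ with at most $n$ jobs and $O(n)$ optimal schedules. Every integer instance of problem (GCSWCP) with the same optimal schedules also contains an integer with at least $2^{2^{cn}}$ digits.*

**Proof.** Apply Lemma 6 to the system of Lemma 7, with $q=\Theta(n)$ chosen so that there are at most $n$ jobs. Then $9M^2$ has $\Omega(2^{2^q})$ digits, and hence so does $M$. □

We now turn to upper bounds. Hilbert's tenth problem over $\mathbb Q$ asks for an algorithm that decides whether a polynomial with integer coefficients, in any number of variables, has a rational zero. The next theorem makes no assumption about the answer.

**Theorem 3.** *The following statements are equivalent.*

*(i) Hilbert's tenth problem over $\mathbb Q$ is decidable.*

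*(ii) It is decidable whether a given subset of $\{0,1\}^n$ is the set of optimal solutions of an integer instance of problem (SQKP).*

*(iii) The function $W$ has a computable upper bound.*

**Proof.** Assume (i). The condition that a given set is the set of optimal solutions is a Boolean combination of polynomial inequalities in the data. A rational number is non-negative exactly when it is a sum of four rational squares, and non-zero exactly when it has an inverse. Conjunctions and disjunctions of equations can be expressed by sums of squares and by products. So the existence of suitable rational data reduces to one equation over $\mathbb Q$. Rational data become integral, with the same optimal solutions, when $\alpha,\beta,A$ are multiplied by a common denominator and $\mu,\nu,\Gamma$ by its square. This proves (ii).

Assume (ii). For each $n'\le n$, list the subsets of $\{0,1\}^{n'}$ that are sets of optimal solutions, and find a smallest instance for each by enumeration. This computes $W(n)$ and proves (iii).

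Assume (iii), with a computable bound $\bar W$. Convert a given polynomial equation into a basic system, of size $L$ say. By Lemma 6, if it has a rational solution, then it has one with all heights at most $9\cdot4^{\bar W(CL)}$. A finite search decides whether such a solution exists. This proves (i). □

## 5. Recognition, and instances without ties

For real data, recognizing sets of optimal solutions is decidable by quantifier elimination. However, it is at least as hard as deciding whether a system of polynomial equations and inequalities has a real solution.

**Theorem 4.** *It is $\exists\mathbb R$-hard to decide whether an explicit list of vectors is exactly the set of optimal solutions of a real instance of problem (SQKP). The same holds for lists of schedules and real instances of $P2||\sum w_jC_j$.*

**Proof.** The following problem is $\exists\mathbb R$-complete (Mnëv, 1988; Shor, 1991). We are given an alternating map $\chi$ from ordered triples of distinct indices in $\{1,\dots,m\}$ to $\{-1,1\}$, where $m\ge3$. We must decide whether there are points in the plane such that every triple $(P_i,P_j,P_h)$ has orientation $\chi(i,j,h)$.

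Let $S$ have a line for each pair $i<j$, with sign zero at $i$ and $j$ and sign $\chi(i,j,h)$ at every other point $h$. Points realizing $\chi$ give a proper realization of $S$.

Conversely, the points of any realization of $S$ are distinct, because for any two of them some function vanishes at just one. So $\ell_{ij}(P)$ is a non-zero multiple of $\det(P_j-P_i,P-P_i)$. Since orientation and $\chi$ are both alternating, the multipliers have the same sign for the three pairs in any triple, and hence for all pairs. After a reflection if necessary, the points realize $\chi$. Theorem 1 now gives both reductions. □

All instances used so far have many optimal solutions. The final result shows that large integers are also needed when there are no ties, if the ranking of the solutions is to be preserved.

**Theorem 5.** *Consider instances of problem (SQKP) with at most $n$ items in which $Z$ takes distinct values on distinct 0–1 vectors. In the worst case, $2^{\Theta(n)}$ digits are necessary and sufficient for an integer instance with the same feasible set and the same ranking of all 0–1 vectors.*

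**Proof.** For sufficiency, increase $A$ by $1/2$ and perturb the zero coefficients slightly upwards. The resulting data satisfy a system of strict inequalities that expresses positivity, the feasible set and the ranking. It has degree at most two, $O(n)$ unknowns and bounded integer coefficients. A solvable system of strict inequalities of degree $d$ in $k$ unknowns, with $\tau$-bit integer coefficients, has a rational solution with $\tau d^{O(k)}$ bits (Basu et al., 1996). Clearing denominators as in Theorem 3 gives integers with $2^{O(n)}$ digits.

For necessity, let $n=4(m+1)$ with $m\ge2$, and let $a_i=2^{3^i}$ for $0\le i\le m$. The first half of the items consists of two items with $(\alpha,\beta)=(2^na_i,0)$ for each $i$. The second half consists of two items with $(\alpha,\beta)=(0,a_i)$ for each $i$. Put $\mu_j=2^{j-1}$, $\nu_j=\Gamma=0$ and $A=\sum_j\alpha_j$.

Let $\sigma$ and $\tau$ be the two halves of $2x-\mathbf 1$. Put $\Pi(\sigma,\tau)=(\alpha\cdot\sigma)(\beta\cdot\tau)$, where each inner product is over the relevant half. Then $Z=\Pi/2+\mu\cdot x+\text{const}$, and $\Pi/2$ is a multiple of $2^n$. Hence $Z$ has no ties, and it respects every strict inequality between values of $\Pi$.

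Let $Z'$ be the objective of an integer instance with the same ranking, and define $\Pi'$ from its data in the same way. By (1),

$$2\Pi'(\sigma,\tau)=Z'(\sigma,\tau)+Z'(-\sigma,-\tau)-Z'(\sigma,-\tau)-Z'(-\sigma,\tau).$$

Comparing these four terms one by one shows that $\Pi'$ also respects every strict inequality between values of $\Pi$.

Let $U_i$ be the sum of $\alpha'$ over the $i$th pair of the first half, and $V_i$ the sum of $\beta'$ over the $i$th pair of the second half. Write $a(I),U(I),V(I)$ for sums over $I\subseteq\{0,\dots,m\}$. In either half, consider the two sign vectors that are $(+,+)$ on the pairs in $I$ and, on all other pairs, are $(+,-)$ for one vector and $(-,+)$ for the other. Averaging over these vectors gives

$$a(I)a(J)>a(I')a(J')\ \Longrightarrow\ U(I)V(J)>U(I')V(J').$$

Taking $I'=\emptyset$ shows that all $U_i,V_i$ are positive integers. We also get $U_2>U_1+U_0>2U_0$, and likewise $V_2>2V_0$. Since $a_{i+1}a_0>a_i^2$, both $U_{i+1}V_0$ and $U_0V_{i+1}$ exceed $U_iV_i$.

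Thus $\pi_i=U_iV_i/(U_0V_0)$ satisfies $\pi_2>4$ and $\pi_{i+1}>\pi_i^2$. It follows that $U_mV_m>2^{2^{m-1}}$, so some coefficient has $2^{\Omega(n)}$ digits. □

## 6. Conclusion

We have shown that the optimal solutions of problem (SQKP), and even the optimal schedules of $P2||\sum w_jC_j$, can encode arbitrary planar configurations of points and lines. As a result, reproducing a set of optimal solutions can require integers with doubly exponentially many digits, and any computable bound would decide Hilbert's tenth problem over $\mathbb Q$. Problem (SQKP) therefore has no exact weight reduction of Frank–Tardos type that keeps the form (1).

The lower bounds concern preserving the whole optimal set or the whole ranking. They do not apply to reductions that preserve only one optimal solution or the answer to a decision problem. Our hard scheduling instances have $n-2$ distinct ratios $w_j/p_j$, whereas with a single ratio the problem is load balancing and polynomially many digits suffice. It would be interesting to determine how few ratios are enough for Theorem 1.

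## References

Basu, S., Pollack, R., Roy, M.-F., 1996. On the combinatorial and algebraic complexity of quantifier elimination. Journal of the ACM 43, 1002–1045.

Bentert, M., van Bevern, R., Fluschnik, T., Nichterlein, A., Niedermeier, R., 2023. Polynomial-time data reduction for weighted problems beyond additive goal functions. Discrete Applied Mathematics 328, 117–133.

Cremona, J.E., 1997. Algorithms for Modular Elliptic Curves, second ed. Cambridge University Press.

Etscheid, M., Kratsch, S., Mnich, M., Röglin, H., 2017. Polynomial kernels for weighted problems. Journal of Computer and System Sciences 84, 1–10.

Frank, A., Tardos, É., 1987. An application of simultaneous Diophantine approximation in combinatorial optimization. Combinatorica 7, 49–65.

Goodman, J.E., Pollack, R., Sturmfels, B., 1989. Coordinate representation of order types requires exponential storage. In: Proceedings of STOC 1989, pp. 405–410.

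Kellerer, H., Strusevich, V.A., 2010. Fully polynomial approximation schemes for a symmetric quadratic knapsack problem and its scheduling applications. Algorithmica 57, 769–795.

Kellerer, H., Strusevich, V.A., 2012. The symmetric quadratic knapsack problem: approximation and scheduling applications. 4OR 10, 111–161.

Knop, D., Koutecký, M., 2020. Scheduling kernels via configuration LP. arXiv:2003.02187.

Mnëv, N.E., 1988. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In: Lecture Notes in Mathematics 1346. Springer, pp. 527–543.

Poonen, B., 2003. Hilbert's tenth problem and Mazur's conjecture for large subrings of $\mathbb Q$. Journal of the American Mathematical Society 16, 981–990.

Robinson, J., 1949. Definability and decision problems in arithmetic. Journal of Symbolic Logic 14, 98–114.

Shor, P.W., 1991. Stretchability of pseudolines is NP-hard. In: Applied Geometry and Discrete Mathematics. American Mathematical Society, pp. 531–554.

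Silverman, J.H., 2009. The Arithmetic of Elliptic Curves, second ed. Springer.

Sturmfels, B., 1987. On the decidability of Diophantine problems in combinatorial geometry. Bulletin of the American Mathematical Society 17, 121–124.

Xu, Z., 2012. A strongly polynomial FPTAS for the symmetric quadratic knapsack problem. European Journal of Operational Research 218, 377–381.
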